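# Spurious identification in Bayesian estimation with Gaussian process regression surrogates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Partial identification; Likelihood-free inference; Linear model of coregionalization; Random energy model; Analytic centre

## Abstract

Large simulation models often contain combinations of parameters that no amount of data can identify. Exact Bayesian inference leaves the prior unchanged in those directions. The question addressed here is what happens when the likelihood comes from a one-step-ahead Gaussian process surrogate, trained on $S$ runs of the same length $T$ as the empirical series. For a correctly specified Markov simulator with $p$ parameters and $M$ observables, the surrogate posterior is shown to have a sharp phase transition. Slightly more than $(\ln T)^p$ runs suffice for the identified directions. The unidentified directions require an explicit multiple of $(\ln T)^{p+M}/(\ln\ln T)^{p+1}$ runs. At this scale the posterior converges to the correct limit with an explicit region deleted. Below it, a uniform design makes the posterior collapse on the analytic centre of the identified set in the training box, whatever the random seed. Using the full covariance of the Gaussian process does not change these limits.

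## 1. Introduction

Surrogate models make it possible to estimate simulators that can only be run a limited number of times. In the BEGRS method of Barde (2024), the simulator is run at $S$ parameter values spread over a box. A multivariate Gaussian process (GP) learns to predict each observation from its predecessor and the parameters, and its predictive densities are multiplied to form a likelihood. The theoretical support for the method is that the prediction loss per observation vanishes.

Richly parametrized models are rarely identified in every direction. Barde's own VARMA experiment has 18 parameters, while the one-step conditional mean that the surrogate learns has only 9 coefficients. One would expect wide posteriors, yet the reported ones are too narrow. This suggests a basic question: what does a surrogate posterior say about a parameter on which the data are silent?

This paper answers the question in a setting favourable to the method. The simulator is first-order Markov, its noise is Gaussian, its drift is smooth, and the GP is computed exactly. Even so, the surrogate can manufacture identification. We find the limiting posterior and the exact threshold in $S$ at which it becomes correct. Below the threshold, the error is reproducible and is not visible in the identified parameters.

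Three strands of earlier work are closest. The first concerns exact inference, where the posterior converges to the prior conditioned on the identified set (Poirier, 1998; Moon and Schorfheide, 2012). This is our benchmark.

The second concerns surrogate posteriors. Stuart and Teckentrup (2018) bound their Hellinger error for a fixed dataset, and Roberts et al. (2026) compare ways of propagating surrogate uncertainty. Frazier et al. (2024) give simulation budgets under which neural approximations concentrate and are asymptotically normal around a single parameter value. Overconfidence has been documented empirically by Hermans et al. (2022). Salter et al. (2019) and Barde (2024) describe posteriors drawn to regions of high GP variance when the simulator cannot reproduce the data. The effect found here occurs when it can, and pulls towards low variance. To our knowledge, neither the limiting distribution within the identified set nor a sharp budget for recovering it has been obtained before.

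The third strand supplies tools. The orders of magnitude of information gain and effective dimension for the Gaussian kernel are known (Seeger et al., 2008; Janz et al., 2026), and Pauwels et al. (2018) link kernel leverage to Christoffel functions. We localize with fast decreasing polynomials, following Ivanov and Totik (1990) and Totik (2000). The transition is that of the random energy model of Derrida (1981), and we use a truncated second moment as in Berestycki (2017).

Section 2 sets out the model and section 3 states the results. Section 4 works through two examples and section 5 concludes. The proofs are in appendix B.

## 2. Surrogate likelihood for a partially identified simulator

### 2.1. One-step-ahead surrogate: setup

The training box is rescaled to $\Theta=[-1,1]^p$. The simulator generates

$$Y_t=f(Y_{t-1},\theta)+\varepsilon_t\in\mathbb R^M,\qquad \varepsilon_t\overset{\text{i.i.d.}}{\sim}\gamma=\mathcal N\big(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_M^2)\big).\tag{1}$$

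Its stationary law is $\mu_\theta$. There are $S$ training runs at $\theta_1,\dots,\theta_S\in\Theta$ and one empirical series $Y^*$ at $\theta_0=\theta^*$. These are independent and stationary, and each contains $T$ transitions.

The surrogate is GP regression of $Y_t$ on $(Y_{t-1},\theta)$, with the true noise variances and the coregionalized kernel

$$K\big((y,\theta),(y',\theta')\big)=\sum_{v=1}^V B_vB_v^\top\exp\left(-\frac{\|y-y'\|_2^2+\|\theta-\theta'\|_2^2}{\ell_v^2}\right).\tag{2}$$

The length scales and the linearly independent loadings $B_1,\dots,B_V$ are fixed. Let $H$ be the reproducing kernel Hilbert space of (2), and $H_0$ that of the same kernel with the $\theta$ argument removed.

Let $\hat f$ be the GP posterior mean. The surrogate likelihood is

$$\hat p(Y^*\mid\theta)=\mathcal N\Big((Y^*_t)_{t\le T}\ \Big|\ \big(\hat f(Y^*_{t-1},\theta)\big)_{t\le T},\ \Psi(\theta)+I_T\otimes\operatorname{diag}(\sigma_m^2)\Big).\tag{3}$$

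Two versions are covered.

- In the *full* version, $\Psi(\theta)$ is the GP posterior covariance at the inputs $(Y^*_{t-1},\theta)$. This integrates the unknown drift out exactly, in the spirit of Kennedy and O'Hagan (2001).
- In the *BEGRS* version, covariances between different dates are set to zero.

The surrogate posterior $\hat\Pi$ is proportional to (3) times a prior density $\varpi$. All likelihoods are conditional on the initial states.

### 2.2. Design, smoothness and identification

Limits are taken along a sequence of problems with $T\to\infty$.

**A1 (design).** There is a continuous positive probability density $g$ on $\Theta$ and a partition of $\Theta$ into $S$ cells of $g$-mass $1/S$, with the $s$-th cell lying within distance $\delta$ of $\theta_s$. Moreover $\delta\ln T\to0$ and $\ln S=o(\ln T)$.

For a Sobol design with $S$ a power of two, the net property (Niederreiter, 1992) gives uniform $g$ and $\delta=O(S^{-1/p})$. The condition on $\delta$ then reads $S/(\ln T)^p\to\infty$.

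**A2 (smoothness).** The map $\theta\mapsto f(\cdot,\theta)$ is $C^2$ from $\Theta$ to $H_0$. There are $f_T\in H$ with

$$\sup_{\theta\in\Theta}\|f_T(\cdot,\theta)-f(\cdot,\theta)\|_{H_0}\le 1/T,\qquad \|f_T\|_H^2=o\big((\ln T)^M/\ln\ln T\big).$$

This holds whenever $f\in H$. The extra room accommodates the examples of section 4.

**A3 (partial identification).** The drift depends on $\theta$ only through a smooth map $\beta:\Theta\to\mathbb R^{p-q}$, where $1\le q\le p$. The Jacobian $\nabla\beta$ has full rank on the identified set $F=\{\theta:\beta(\theta)=\beta(\theta^*)\}$. For some $c>0$,

$$\|f(\cdot,\theta)-f(\cdot,\theta^*)\|_{L^2(\mu_{\theta^*})}\ge c\,|\beta(\theta)-\beta(\theta^*)|.$$

Thus $F$ is a $q$-dimensional manifold. Its surface measure is written $d\zeta$.

**A4 (prior).** The density $\varpi$ is bounded, vanishes outside a compact set $\Theta_0\subset(-1,1)^p$, and is continuous at almost every point of $F$. The conditional prior

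$$\Pi_\infty(d\zeta)\propto\varpi(\zeta)\det(\nabla\beta\,\nabla\beta^\top)^{-1/2}\,d\zeta\tag{4}$$

is well defined and has support $F_0=F\cap\Theta_0$.

Under these assumptions the exact posterior converges to $\Pi_\infty$.

## 3. Bayesian estimation on the identified set

### 3.1. A sharp threshold in the number of runs

Three quantities govern the result. The first is the effective number of coefficients fitted by the surrogate:

$$D=\frac{(\ln T)^{M+p}}{(M+p)!\,(\ln\ln T)^p}\sum_{v=1}^V\prod_{m=1}^M\frac1{\kappa_{vm}},\qquad \kappa_{vm}=\operatorname{arcosh}\left(1+\frac{\ell_v^2}{4\sigma_m^2}\right).\tag{5}$$

The second is the ratio of the arcsine density to the design density:

$$h(\theta)=\frac1{g(\theta)}\prod_{i=1}^p\frac{1}{\pi\sqrt{1-\theta_{(i)}^2}},\tag{6}$$

where $\theta_{(i)}$ is the $i$-th coordinate. Its extreme values on $F_0$ are $h_{\min}$ and $h_{\max}$. The third is the normalized budget, assumed to converge:

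$$\tau=\lim\frac{2q\,S\ln\ln T}{D}\in[0,\infty].\tag{7}$$

**Proposition 1.** *Under A1–A4, the following hold in probability for both versions of the likelihood.*

*(a) The mass that $\hat\Pi$ gives to any neighbourhood of $\{\theta\in F_0:h(\theta)\le\max(\tau,h_{\min})\}$ tends to one.*

*(b) If $\tau>h_{\min}$ and $\Pi_\infty(h=\tau)=0$, then $\hat\Pi$ converges weakly to $\Pi_\infty(\,\cdot\mid h<\tau)$.*

**Proof.** See appendix B.

When $h$ is not constant on $F_0$, the surrogate posterior therefore has the correct limit if $\tau>h_{\max}$ and fails to have it if $\tau<h_{\max}$.

**Corollary.** *Let $g$ be uniform and $\tau\le h_{\min}$. Suppose that*

$$\sum_{i=1}^p\big[\ln(1-\theta_{(i)})+\ln(1+\theta_{(i)})\big]\tag{8}$$

*has a unique maximizer on $F_0$, as it does when $F_0$ is convex. Then $\hat\Pi$ converges to a point mass at that maximizer.*

This follows because (8) equals $-2\ln h$ up to a constant. Expression (8) is the logarithmic barrier of the training box, and its maximizer is known in optimization as the analytic centre (Sonnevend, 1986).

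Informally, the mechanism is as follows. At each point of $F$, the log of the surrogate-to-true likelihood ratio is close to $\mathcal N(-U/2,U)$, with $U\approx hD/S$. The ratio has mean one everywhere, but this mean is carried by events of probability about $e^{-U/2}$. The identified set contains about $(\ln T)^q$ cells on which the surrogate's errors are nearly unrelated. A region keeps its mass only if some of its cells realize the rare event. This requires $U/2<q\ln\ln T$, which is the condition $h<\tau$.

### 3.2. The identified directions

The failure leaves no trace in the parameters that the data do identify.

**Proposition 2.** *Assume A1–A4, with $f\in H$ or $\tau>0$. Suppose that $\varpi$ is continuous and positive on the interior of $\Theta_0$, and that this interior carries $\Pi_\infty$ and contains the minimizers of $h$ on $F_0$. Then the total variation distance between the BEGRS and exact posterior laws of $\beta(\theta)$ tends to zero in probability.*

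**Proof.** See appendix B.

For $f\in H$ and a Sobol design, there is consequently a whole range of budgets,

$$(\ln T)^p\ll S\ll\frac{(\ln T)^{p+M}}{(\ln\ln T)^{p+1}},$$

in which inference on $\beta$ is asymptotically exact while the remaining directions are spuriously pinned down. Each additional observable widens the range by a factor of order $\ln T$.

## 4. Applications

Both examples have a drift $a(y)P(\theta)$, with $a\in H_0$ nonzero and $P$ a polynomial. To check A2, put $k=\ln T/\ln\ln T$. In each latent component and each coordinate $x$ of $\theta$, multiply by

$$e^{-x^2/\ell_v^2}\sum_{n\le2k}\frac{x^{2n}}{\ell_v^{2n}\,n!}=1+O(T^{-2+o(1)}).$$

In the basis recalled in appendix B.1, a monomial $x^m$ then has squared norm proportional to $\sum_{n\le 2k}(2n+m)!/(4^nn!^2)=O(k^{m+1/2})$. Hence $\|f_T\|_H^2=O(k^{\deg P+p/2})$.

### 4.1. A parameter with no effect

Take $M=V=p=q=1$ and a drift that does not depend on $\theta$. Let the design be uniform, and the prior uniform on $[-b_0,b_0]$ with $b_0<1$. Then

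$$\tau=\lim 4\kappa_{11} S\left(\frac{\ln\ln T}{\ln T}\right)^2 .$$

For $\tau\le2/\pi$ the surrogate posterior collapses on $0$. For larger $\tau$ it converges to the uniform law on $[-b,b]$, where

$$b=\min\Big\{b_0,\ \sqrt{1-4/(\pi\tau)^2}\Big\}.$$

If $\theta^*$ is drawn from the prior, its posterior rank has a limiting atom of size $(1-b/b_0)/2$ at each of $0$ and $1$, and is uniform in between. This is the U-shaped histogram that signals overconfidence in the diagnostic of Talts et al. (2018). A central 95% credible interval has limiting coverage $0.95\,b/b_0$.

### 4.2. Two parameters that enter through their sum

Let $M\ge2$ and $f=(\vartheta_1+\vartheta_2)a(y)$, with true sum $1/2$. The prior is uniform on $[-0.9,0.9]^2$, so the exact posterior spreads uniformly over a segment. Take a uniform design with $\tau=0$.

With training box $[-1,1]^2$, the corollary gives a point mass at $(1/4,1/4)$. With training box $[-1,1]\times[-1,2]$, it gives a point mass at $(0,1/2)$. The data, the simulator and the prior are the same in both analyses. Each recovers the sum correctly, and each becomes certain of a different decomposition.

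## 5. Conclusion

On the identified set, the surrogate studied here has mean squared error $O((\ln T)^M/T)$. This near-parametric accuracy is not enough for the posterior to represent non-identification, which requires the budget $\tau>h_{\max}$ up to the boundary case. Because the incorrect limit is deterministic, retraining with a new seed reproduces it. Moving the training box while holding the prior fixed is a more informative check.

The results have limits. They concern exact GP regression with fixed hyperparameters, a bounded drift and a prior supported inside the box. They are asymptotic in $\ln T$, so the constants should not be read as budgets for short series. They do not cover Barde's VARMA experiment, where misspecification and the variational approximation also play a part, and they do not show that this mechanism caused the narrow posteriors reported there. Sparse approximations and estimated length scales are the natural next cases.

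## Appendix A. Summary of notation

| Symbol | Definition |
|---|---|
| $L,\ k$ | $\ln T$ and $L/\ln L$ |
| $\rho,\ \nu$ | $k^p/S$ and $D/S$ |
| $a\cdot b$ on $\mathbb R^M$ | $\sum_m a_mb_m/\sigma_m^2$, so that the noise is standard normal |
| $\Vert\cdot\Vert_\theta,\ \Vert\cdot\Vert_\gamma$ | Norms of $L^2(\mu_\theta;\mathbb R^M)$ and $L^2(\gamma;\mathbb R^M)$ |
| $\mathbb L,\ \Vert\cdot\Vert$ | $L^2(\mu_{\theta^*};\mathbb R^M)$ and its norm |
| $\Vert P\Vert_S^2,\ \Vert P\Vert_\infty$ | $S^{-1}\sum_{s\ge1} P(\theta_s)^2$ and the supremum norm on $\Theta$ |
| $F_1$ | $F\cap\Theta_1$, for a closed cube $\Theta_1\subset(-1,1)^p$ with $\Theta_0$ in its interior |
| w.h.p. | With probability tending to one |

## Appendix B. Proofs of the posterior limits

Constants $c,C>0$ may change from line to line and may depend on a fixed auxiliary $\eta>0$. Factors $T^{o(1)}$ are deterministic, and all statements are for large $T$. Since $S\ge c\delta^{-p}$, A1 and (7) give

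$$\rho\ln L\to0,\qquad \nu\asymp L^M\rho,\qquad \rho\ge T^{-o(1)},\qquad 2q\ln L/\nu\to\tau.\tag{9}$$

### B.1. The chain and the kernel

**Lemma 1.** *Uniformly in $\theta,\theta'\in\Theta$, we have $\mu_\theta(y)\le\gamma(y)e^{C(1+|y|)}$ and $\operatorname{Var}\sum_{t\le T}\phi(Y_t)\le CT\int\phi^2d\mu_\theta$. For $w\in H_0$,*

$$\|w\|_\gamma^2\le T^{o(1)}\|w\|_\theta^2+T^{-3}\|w\|_{H_0}^2,$$
$$\|w\|_{\theta'}^2\le(1+o(1))\,e^{C\sqrt L|\theta-\theta'|}\|w\|_\theta^2+T^{-3}\|w\|_{H_0}^2.$$

**Proof.** Functions in $H_0$ are bounded by a multiple of their norm, so $f$ and $\nabla_\theta f$ are bounded. The transition density, and hence $\mu_\theta$, lies between $\gamma(y)e^{\pm C(1+|y|)}$. Doeblin's condition therefore holds uniformly, which gives geometric $\varphi$-mixing and the variance bound.

For large $C_1$, the set $|y|>C_1\sqrt L$ has mass $o(T^{-3})$ under $\gamma$ and every $\mu_\theta$. It remains to compare densities on $|y|\le C_1\sqrt L$. The first comparison is immediate.

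For the second, let $p^n_\theta$ be the density of $Y_n$ given $Y_0=0$, with $n=\lceil C_2\sqrt L\rceil$. For large $C_2$,

$$p_\theta^n(y)/\mu_\theta(y)=1+O(e^{-cn+C(1+|y|)})=1+o(1).$$

Also

$$\nabla_\theta\ln p^n_\theta(y)=\mathrm E\Big[\sum_{t\le n}\nabla_\theta f(Y_{t-1},\theta)\cdot\varepsilon_t\ \Big|\ Y_n=y\Big].$$

The last summand is $O(\sqrt L)$. The sum of the others is sub-Gaussian with variance proxy $Cn$, and the conditioning multiplies its law by a density of at most $e^{C\sqrt L}$. Its conditional mean is thus $O((n\sqrt L)^{1/2})=O(\sqrt L)$. Integrating from $\theta$ to $\theta'$ completes the proof. □

With respect to $\gamma$, the $v$-th Gaussian kernel in $y$ has eigenvalues $\lambda_j=c_v\exp(-\sum_m\kappa_{vm}n_m)<1$, indexed by $j=(v,n)$ with $n\in\mathbb N^M$. Its orthonormal eigenfunctions $\phi_j$ are products of weighted Hermite polynomials (Rasmussen and Williams, 2006, section 4.3.1). For each univariate factor, Mehler's formula reads

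$$\sum_{n\ge0}e^{-\omega n}\phi_n(y)^2=C_\omega\exp\left\{\frac{y^2}{2\sigma^2}\left(1-\frac{\tanh(\omega/2)}{\tanh(\kappa/2)}\right)\right\},\qquad\omega>0.\tag{10}$$

Since the loadings are independent, the functions $e_j=\sqrt{\lambda_j}\phi_jB_v$ form an orthonormal basis of $H_0$, and

$$\Big\|\sum_jw_je_j\Big\|_\gamma^2\ge c\sum_j\lambda_jw_j^2.\tag{11}$$

Put $r_j=(1+T\lambda_j)^{-1/2}$.

**Lemma 2.** *Uniformly in $\theta$, and for each fixed $b\ge0$,*

$$\sum_jr_j\|e_j\|_\theta\le T^{-1/2+o(1)},\qquad\sum_jr_j\|e_j\|_{L^4(\mu_\theta)}\le T^{-1/4-c},\qquad\sum_{\lambda_j<T^{-b}}\|e_j\|_\theta\le T^{-b/2+o(1)}.$$

**Proof.** The right side of (10) is integrable against $\gamma e^{C|y|}$ for every $\omega>0$. Hence $\|e_j\|_\theta^2\le C\lambda_j^{1-\eta}$ for every $\eta>0$.

Its square is integrable when $\tanh(\omega/2)>\frac12\tanh(\kappa/2)$. By strict concavity of $\tanh$, this holds for some $\omega<\kappa/2$. Hence $\|e_j\|_{L^4(\mu_\theta)}^4\le C\lambda_j^{1+c}$.

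The claims follow because $r_j\lambda_j^x\le T^{-x}$ for $0\le x\le1/2$, and $\sum_j\lambda_j^\eta<\infty$. □

Let $\mathcal V_b=\operatorname{span}\{e_j:\lambda_j\ge T^{-b}\}\subset\mathbb L$. Counting lattice points gives

$$\dim\mathcal V_b=(c_*+o(1))(bL)^M,\qquad c_*=\frac1{M!}\sum_v\prod_m\kappa_{vm}^{-1}.$$

For a unit vector $a\in\mathbb L$, Lemmas 1 and 2 and (11) give

$$a\perp\mathcal V_b\ \Rightarrow\ \langle w,a\rangle^2\le T^{-b+o(1)}\|w\|_{H_0}^2,\qquad a\in\mathcal V_b,\ b\le1\ \Rightarrow\ \|a\|^2_{H_0}\le T^{b+o(1)}.\tag{12}$$

Each $u\in H$ can be written $\sum_ju_j(\theta)e_j(y)$ with $\|u\|_H^2=\sum_j\|u_j\|^2$. Here $u_j$ belongs to the space with orthonormal basis $e^{-|\theta|^2/\ell_v^2}(2/\ell_v^2)^{|\alpha|/2}\theta^\alpha/\sqrt{\alpha!}$ (Steinwart et al., 2006). So $\theta\mapsto u(\cdot,\theta)$ extends to an entire map bounded by $e^{C|\theta|^2}\|u\|_H$.

Cauchy's estimate at radius $\sqrt n$ bounds its Taylor remainder after degree $n$ by $C^nn^{-n/2}\|u\|_H$. The Taylor polynomial $u^{[b]}$ of degree $\lceil bk\rceil$ therefore satisfies

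$$\sup_{\theta\in\Theta,\,|\alpha|\le2}\|\partial_\theta^\alpha(u-u^{[b]})(\cdot,\theta)\|_{H_0}^2\le T^{-b+o(1)}\|u\|_H^2.\tag{13}$$

Conversely, a polynomial $Q$ of degree $n\le bk$ has coefficients at most $C^n\|Q\|_\infty$. In the same basis,

$$\|e^{-|\theta|^2/\ell_v^2}Q\|^2\le C^nn!\,\|Q\|_\infty^2\le T^{b+o(1)}\|Q\|_\infty^2.\tag{14}$$

### B.2. Polynomials on the design

For each $\eta>0$ and $\theta\in\Theta$ there is a polynomial $R_\theta$ of degree at most $\eta k$ with

$$R_\theta(\theta)=1,\quad\nabla R_\theta(\theta)=0,\quad|R_\theta(x)|\le\min\{1,\,Ce^{-c(k|x-\theta|)^{3/4}}\}\ \text{ on }\Theta.\tag{15}$$

To construct it, set $m=\eta k/5$ and $\varsigma=|x-\theta|/(2\sqrt p)$. For $i\le m^{3/4}$, let $n_i$ be the least odd integer not below $mi^{-4/3}$. Take the product of the factors $\sin(n_i\arcsin \varsigma)/(n_i\varsigma)$. Each is an even polynomial in $\varsigma$ of degree $n_i-1$, bounded by $\min\{1,1/(n_i\varsigma)\}$. At least $\lfloor(m\varsigma/e)^{3/4}\rfloor$ of them are at most $1/e$ in absolute value, which gives (15).

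The next lemma allows designs that are too coarse to resolve polynomials near the boundary. See Coppersmith and Rivlin (1992) for a sharper version of part (i) on a one-dimensional grid.

**Lemma 3.** *Let $n\asymp k$, and let $P$ range over polynomials of degree at most $n$.*

*(i) $\|P\|_\infty\le e^{o(n)}\|P\|_S$.*

*(ii) Locally uniformly in $\theta\in(-1,1)^p$,*

$$\sup_P\frac{P(\theta)^2}{\|P\|_S^2}=(h(\theta)+o(1))\frac{n^p}{p!},\qquad|\nabla P(\theta)|^2\le Cn^{p+2}\|P\|_S^2.$$

**Proof.** (i) Chebyshev's growth inequality, applied in each coordinate, gives $\|P\|_\infty\le e^{Cn\sqrt b}\sup_{(1-b)\Theta}|P|$ for $0<b\le1/2$, with $C$ depending only on $p$.

Let $Q=P\prod_i(1-x_{(i)}^2)^{\lceil\eta n\rceil}$. The case $b=1/2$ gives $\|Q\|_\infty\ge e^{-Cn}\|P\|_\infty$. So $|Q|$ attains its maximum at a point where every $1-x_{(i)}^2\ge e^{-C/\eta}$. By Bernstein's inequality, $|Q|\ge\|Q\|_\infty/2$ on a ball of radius $c_\eta/n$ around that point.

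Since $n\delta\to0$, this ball contains at least $c_\eta' n^{-p}S$ design points. Hence $\|Q\|_\infty\le C_\eta n^{p/2}\|P\|_S$. The case $b=\eta$ gives $\|P\|_\infty\le e^{Cn\sqrt\eta}\eta^{-p\lceil\eta n\rceil}\|Q\|_\infty$. Now let $\eta\to0$.

(ii) Locally uniformly in $(-1,1)$, the orthonormal Legendre polynomials satisfy $P_m=O(1)$, $P_m'=O(m)$ and $\sum_{m\le n}P_m(x)^2\sim n/(\pi\sqrt{1-x^2})$ (Szegő, 1975, section 8.21). Summing their tensor products over total degree at most $n$ gives

$$\sup_{\deg Q\le n}\frac{Q(\theta)^2}{g(\theta)\int_\Theta Q^2}=(h(\theta)+o(1))\frac{n^p}{p!},\qquad|\nabla Q(\theta)|^2\le Cn^{p+2}\int_\Theta Q^2.\tag{16}$$

Let $\bar x$ denote the design point of the cell containing $x$, and let $O$ be a small fixed ball around $\theta$. For $Q$ of degree $O(n)$, applying (16) to $QR_x$ gives $|\nabla Q(x)|^2\le Cn^{p+2}\int Q^2R_x^2$ near $O$. Using the decay in (15) and Fubini's theorem,

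$$\int_O|Q(\bar x)-Q(x)|^2dx\le C(n\delta)^2\int_\Theta Q^2.$$

Now take $Q=P\,(1-|x-\theta|^2/(4p))^{\lceil\eta n\rceil}$. Outside $O$, both $|Q(x)|$ and $|Q(\bar x)|$ are at most $e^{-cn}\|P\|_\infty$. This is $o(\|P\|_S)$ by (i). It is also $o((\int P^2)^{1/2})$, since $\|P\|_\infty^2\le n^C\int P^2$.

We have $\|Q\|_S^2=\int Q(\bar x)^2g(x)\,dx$ and $|Q|\le|P|$. If $O$ is small enough, continuity of $g$ therefore yields

$$g(\theta)\int Q^2\le(1+\eta)\|P\|_S^2,\qquad\|Q\|_S^2\le(1+\eta)\,g(\theta)\int P^2.$$

The polynomials $P$ and $Q$ have the same value and gradient at $\theta$, and their degrees differ by at most $2\lceil\eta n\rceil$. The first inequality transfers the upper bounds in (16) to $\|\cdot\|_S$, and the second transfers the lower bound. Let $\eta\to0$. □

### B.3. The surrogate's variance on the identified set

Define operators $A$ and $\bar A$ on $H$ by

$$\langle u,Au\rangle=\sum_{s\ge1}\sum_{t\le T}|u(Y_{s,t-1},\theta_s)|^2,\qquad\langle u,\bar Au\rangle=T\sum_{s\ge1}\|u(\cdot,\theta_s)\|_{\theta_s}^2.$$

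Put $\|u\|_+^2=\langle u,(I+\bar A)u\rangle$, $\Gamma=(I+\bar A)^{-1}$ and $N=\Gamma\bar A\Gamma$. Define $E_\theta:H\to\mathbb L$ by $E_\theta u=\sqrt T\,u(\cdot,\theta)$. If $\mathrm{pr}_b$ is the projection on $\mathcal V_b$, Lemma 2 gives the Hilbert–Schmidt bound

$$\|(I-\mathrm{pr}_b)\partial^\alpha E_\theta\|_{HS}^2\le T^{1-b+o(1)},\qquad|\alpha|\le1.\tag{17}$$

**Lemma 4.**

*(i) For $\theta\in\Theta$ and $|\alpha|\le2$, $|\partial^\alpha u_j(\theta)|\le T^{o(1)}r_j\|u\|_+$.*

*(ii) For $\theta$ within $1/k$ of $F_1$, $\|E_\theta u\|^2+k^{-2}\|\nabla E_\theta u\|^2\le C\rho\|u\|_+^2$. Moreover $\int_{F_1}\|E_\zeta u\|^2d\zeta\le C\rho k^{-q}\|u\|_+^2$.*

*(iii) Uniformly in $\zeta\in F_1$, both $\operatorname{tr}E_\zeta\Gamma E_\zeta^*$ and $\operatorname{tr}E_\zeta NE_\zeta^*$ equal $(h(\zeta)+o(1))\nu$.*

**Proof.** (i) For $\alpha=0$ at the design points, this follows from (11), Lemma 1 and $|u_j(\theta)|\le\|u\|_H$. Apply Lemma 3(i) and Markov's polynomial inequality to $u_j^{[2]}$. The remainder in (13) is $o(r_j)\|u\|_H$.

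(ii) Take $\zeta\in F_1$ with $|\theta-\zeta|\le1/k$, and note that $\mu_\zeta=\mu_{\theta^*}$. Since $\sqrt L=o(k^{3/4})$, separating the cases $|x-\theta|\le L^{-2/3}$ and $|x-\theta|>L^{-2/3}$ gives

$$R_\theta(x)^2e^{C\sqrt L|x-\zeta|}\le\min\{1+o(1),\ Ce^{-c(k|x-\theta|)^{3/4}}\}.\tag{18}$$

Apply Lemma 3(ii) to each coordinate of $R_\theta u^{[2]}$ in an orthonormal basis of $\mathbb L$. With (13), Lemma 1 and (18), this bounds the first expression in (ii) by

$$C\rho\sum_{s\ge1}e^{-c(k|\theta_s-\theta|)^{3/4}}\,T\|u(\cdot,\theta_s)\|_{\theta_s}^2+T^{-1/2}\|u\|_H^2.$$

Each exponential is at most one, and its integral over $\theta\in F_1$ is $O(k^{-q})$.

(iii) Let $1/\eta$ be an integer and $b\in\{\eta,2\eta,\dots,1+\eta\}$. For a unit vector $a\in\mathcal V_b\ominus\mathcal V_{b-\eta}$, put

$$\chi(a)=\langle a,E_\zeta\Gamma E_\zeta^*a\rangle=\sup_u\langle E_\zeta u,a\rangle^2/\|u\|_+^2.$$

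By (12) and (13), the function $x\mapsto\langle u(\cdot,x),a\rangle$ differs from its Taylor polynomial of degree $\lceil(1-b+2\eta)k\rceil$ by at most $T^{-(1+\eta)/2+o(1)}\|u\|_H$. Multiply that polynomial by $R_\zeta$ and apply Lemma 3(ii). Since $\langle u(\cdot,\theta_s),a\rangle^2\le\|u(\cdot,\theta_s)\|^2$, Lemma 1 and (18) give

$$\chi(a)\le(h(\zeta)+o(1))\,\rho\,(1-b+3\eta)^p/p!.$$

For a lower bound when $b<1-2\eta$, let $P$ attain the supremum of Lemma 3(ii) at $\zeta$ in degree $\lfloor(1-b-2\eta)k\rfloor$, with $\|P\|_S=1$. Split $a=\sum_va_v$ along the loadings, and set

$$u(y,x)=P(x)R_\zeta(x)\sum_va_v(y)\,e^{(|\zeta|^2-|x|^2)/\ell_v^2}.$$

Then $\langle E_\zeta u,a\rangle^2=TP(\zeta)^2$. By (12), (14) and Lemma 3(i), $\|u\|_H^2\le T^{1-\eta+o(1)}$. Independence of the loadings gives $|a_v(y)|\le C|a(y)|$, so the sum over $v$ has length at most $e^{C|x-\zeta|}|a(y)|$. Lemma 1 and (18) then give $\langle u,\bar Au\rangle\le(1+o(1))TS$. Therefore

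$$\chi(a)\ge(h(\zeta)+o(1))\,\rho\,(1-b-2\eta)^p/p!.$$

Sum over orthonormal bases of the layers. The complement of $\mathcal V_{1+\eta}$ is negligible by (17). Letting $\eta\to0$ gives

$$\operatorname{tr}E_\zeta\Gamma E_\zeta^*\sim h(\zeta)\,\frac{c_*L^M\rho}{p!}\int_0^1Mb^{M-1}(1-b)^p\,db=h(\zeta)\nu.$$

The same argument gives the same asymptotics for $\Gamma'=(\frac12I+\bar A)^{-1}$. Since $0\le\Gamma-N=\Gamma^2\le2(\Gamma'-\Gamma)$, they also hold for $N$. □

### B.4. Reduction to a Gaussian field

An isonormal process $Z$ on a Hilbert space is a centred Gaussian linear process with $\mathrm E\,Z(w)^2=\|w\|^2$. Below, $e_j$ is evaluated at $Y_{s,t-1}$ and $\varepsilon_t$ is the innovation of run $s$.

**Lemma 5.** *On an enlarged probability space there are independent isonormal processes $Z_s$ on $L^2(\mu_{\theta_s};\mathbb R^M)$, $0\le s\le S$, such that w.h.p. the following are at most $T^{-c}$ for every $s$:*

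$$\sum_{i,j}r_ir_j\Big|\sum_te_i\cdot e_j-T\langle e_i,e_j\rangle_{\theta_s}\Big|,\qquad\sum_{i,j}r_ir_j\Big|\sum_t\big[(e_i\cdot\varepsilon_t)(e_j\cdot\varepsilon_t)-e_i\cdot e_j\big]\Big|,$$

$$\sum_t\Big(\sum_jr_j|e_j|\Big)^4,\qquad\sum_jr_j\Big|\sum_te_j\cdot\varepsilon_t-\sqrt TZ_s(e_j)\Big|.$$

**Proof.** Let $m_4=\sum_jr_j\|e_j\|_{L^4(\mu_{\theta_s})}\le T^{-1/4-c}$. The first two quantities have mean at most $C\sqrt Tm_4^2$, by Lemma 1 and by martingale orthogonality respectively. The third has mean at most $Tm_4^4$. Markov's inequality and a union bound over $T^{o(1)}$ runs deal with these.

In the fourth, indices with $\lambda_j<T^{-2}$ contribute at most $T^{-1/2+o(1)}$ in mean under any coupling. For the other $O(L^M)$ indices we complete the bracket, a standard device of martingale limit theory.

The vector $(r_j\sum_te_j\cdot\varepsilon_t)_j$ is a martingale with conditionally Gaussian increments. Except with probability $T^{-c}$, its predictable bracket is within $T^{-c}$ of its mean $\bar\Sigma$ in operator norm. Stop it before the bracket would cease to be dominated by $\bar\Sigma+T^{-c}I$. Then add a conditionally Gaussian vector that makes up the remaining covariance.

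Iterated conditioning of the characteristic function shows that the result is exactly $\mathcal N(0,\bar\Sigma+T^{-c}I)$. Split it into independent $\mathcal N(0,\bar\Sigma)$ and $\mathcal N(0,T^{-c}I)$ parts. The first has the law of $(r_j\sqrt TZ_s(e_j))_j$ and extends to a process $Z_s$. Except with probability $O(T^{-c})$, no stopping occurs and both corrections have $\ell^1$ norm at most $T^{-c/2+o(1)}$. The construction is carried out separately for each run. □

For $w\in H_0$, put $\|w\|_\star=\sup_j|w_j|/r_j\le2\sqrt T\|w\|_{H_0}$ and $Z_s(w)=\sum_jw_jZ_s(e_j)$. Write $Z=Z_0$. By Lemma 2, w.h.p.

$$\sqrt T\|w\|_{\theta_s}+\sqrt T|Z_s(w)|\le T^{o(1)}\|w\|_\star\quad\text{for all }s,w.\tag{19}$$

Define a Gaussian element $\Xi$ of $H$ by $\langle\Xi,u\rangle=\sqrt T\sum_{s\ge1}Z_s(u(\cdot,\theta_s))$. Its covariance is $\bar A$. Put

$$\bar u=\Gamma(\Xi-f_T),\qquad G_\theta=E_\theta\bar u.$$

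The normal equations of GP regression read $(I+A)(\hat f-f_T)=\Xi'-f_T$, where $\langle\Xi',u\rangle=\sum_{s\ge1,t}u\cdot(\varepsilon_t+f-f_T)$. Lemmas 4(i) and 5, together with A2, give w.h.p.

$$|\langle u,(A-\bar A)u\rangle|\le T^{-c}\|u\|_+^2,\qquad|\langle\Xi'-\Xi,u\rangle|\le T^{-c}\|u\|_+.\tag{20}$$

With (19), it follows that

$$\|\bar u\|_+\le T^{o(1)},\qquad\|\hat f-f_T-\bar u\|_+\le T^{-c}.\tag{21}$$

The field $G$ is Gaussian and independent of $Z$, with cross-covariance $E_{\theta'} NE_{\theta}^*$. Since $\|\Gamma f_T\|_+\le\|f_T\|_H$, Lemma 4(ii) bounds its mean within $1/k$ of $F_1$:

$$\|\mathrm EG_\theta\|^2+k^{-2}\|\mathrm E\nabla G_\theta\|^2\le C\rho\|f_T\|_H^2=o(\nu/\ln L).\tag{22}$$

Composing $f$ with a local section of $\beta$ gives a linear map $J:\mathbb R^{p-q}\to H_0$ with

$$f(\cdot,\theta)-f(\cdot,\theta^*)=J(\beta(\theta)-\beta(\theta^*))+O(|\beta(\theta)-\beta(\theta^*)|^2).$$

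By A3 it is injective into $\mathbb L$. Write $G=G^\parallel+G^\perp$ for the components along and orthogonal to its range. Finally, define $\xi_\theta\in H$ by $\langle\xi_\theta,u\rangle=Z(E_\theta\Gamma^{1/2}u)$.

We use the following form of Gaussian concentration (Boucheron et al., 2013, Theorems 3.20 and 5.6). If a Gaussian vector $\Phi$ in a Hilbert space has a covariance of operator norm at most $\varsigma^2$, then

$$\Pr\Big(\big|\|\Phi\|-(\mathrm E\|\Phi\|^2)^{1/2}\big|>\varsigma(1+x)\Big)\le2e^{-x^2/2}.\tag{23}$$

**Lemma 6.** *Let $\Phi$ be $G^\perp$, $G^\parallel$ or $\xi$. W.h.p., $\|\nabla\Phi_\theta\|\le Ck\sqrt\nu$ within $1/k$ of $F_1$, and*

$$\sup_{\zeta\in F_1}\big|\|\Phi_\zeta\|-(\mathrm E\|\Phi_\zeta\|^2)^{1/2}\big|\le C\sqrt{\rho\ln L}.$$

**Proof.** By Lemma 4(ii), $\Phi_\theta$ and $k^{-1}\nabla\Phi_\theta$ have covariances of norm at most $C\rho$. By (17) with $b=2$, the bound $\dim\mathcal V_2\le CL^M$ and (22), their second moments are at most $C\nu$.

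By Lemma 4(i), (19) and (21), second derivatives of $\Phi$ are w.h.p. at most $T^{o(1)}$. So it suffices to bound the gradient on a net of $T^{o(1)}$ points, which (23) does with $x=\sqrt L$. Given that bound, the second claim need only be checked on a net of mesh $k^{-1}L^{-M/2}$. This has $L^{O(1)}$ points, and (23) applies with $x=C\sqrt{\ln L}$. □

Set $U(\zeta)=\|G_\zeta^\perp\|^2$ and $X(\zeta)=Z(G^\perp_\zeta)$. Lemmas 4 and 6 and (22) give, w.h.p. and uniformly on $F_1$,

$$U=(h+o(1))\nu,\qquad\|G^\parallel\|^2\le C\rho(\ln L+\|f_T\|_H^2).\tag{24}$$

The last bound is always $o(\nu)$. It is $o(1)$ if $\tau>0$, and also if $f\in H$, where we take $f_T=f$.

Let $\Lambda(\theta)$ be the log of the ratio of (3) to the true likelihood at $\theta^*$. Let $z=\sqrt T(\beta(\theta)-\beta(\theta^*))$. When $\theta$ is close to $F$, let $\zeta$ be its nearest point in $F$.

**Lemma 7.** *For a small $c_0>0$, the following hold w.h.p. and uniformly on $\Theta_0$. If $|z|\ge T^{c_0}$, then $\Lambda(\theta)\le-T^{c_0}$. Otherwise $\zeta\in F_1$ and*

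$$\Lambda(\theta)=Z(Jz+G_\zeta)-\tfrac12\|Jz+G_\zeta\|^2+\mathcal R.$$

*For BEGRS, $\mathcal R=o(1)$. For the full version, $\mathcal R=o(1+|z|^2)$ if $\tau>0$, and $\mathcal R=o(\nu+|z|^2)$ if $\tau=0$.*

**Proof.** Let $d=\hat f(\cdot,\theta)-f(\cdot,\theta^*)$. Let $\mathbf d$ and $\boldsymbol\varepsilon$ stack its values and the innovations along the empirical series, in coordinates where the noise is standard. Then

$$\Lambda=\boldsymbol\varepsilon^\top\mathbf d-\tfrac12|\mathbf d|^2+\Delta,\qquad\Delta=-\tfrac12\ln\det(I+\Psi)+\tfrac12(\boldsymbol\varepsilon-\mathbf d)^\top\Psi(I+\Psi)^{-1}(\boldsymbol\varepsilon-\mathbf d).$$

*The mean.* By (21) and Lemma 4(i), $d$ equals $f(\cdot,\theta)-f(\cdot,\theta^*)+\bar u(\cdot,\theta)$ up to $T^{-c}$ in $\|\cdot\|_\star$. In particular $\|d\|_\star\le T^{o(1)}+C|z|$. Lemma 5 gives $\boldsymbol\varepsilon^\top\mathbf d=\sqrt TZ(d)$ and $|\mathbf d|^2=T\|d\|^2$, each up to $O(T^{-c}(1+|z|^2))$.

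If $|z|<T^{c_0}$, then $|\theta-\zeta|\le CT^{c_0-1/2}$, so $d=T^{-1/2}(Jz+G_\zeta)$ up to $T^{-c}$ in $\|\cdot\|_\star$. By (19), for small $c_0$ the expansion holds with $\mathcal R=\Delta+o(1)$.

*The covariance.* The GP posterior covariance corresponds to $(I+A)^{-1}$, which by (20) lies between $(1\pm T^{-c})\Gamma$. The $(t,t')$ block of the full $\Psi$ is therefore

$$\sum_{i,j}\psi_{ij}\,e_i(Y^*_{t-1})e_j(Y^*_{t'-1})^\top,\qquad|\psi_{ij}|\le T^{o(1)}r_ir_j,$$

where the bound is Lemma 4(i). For BEGRS, Lemma 5 and $\max_t|\varepsilon_t|^2\le CL$ give

$$\operatorname{tr}\Psi^2+|\Psi\boldsymbol\varepsilon|^2+|\boldsymbol\varepsilon^\top\Psi\boldsymbol\varepsilon-\operatorname{tr}\Psi|\le T^{-c}.\tag{25}$$

For the full version, Lemma 5 gives, each up to $O(T^{-c})$,

$$\boldsymbol\varepsilon^\top\Psi\boldsymbol\varepsilon=\|\xi_\theta\|^2,\qquad\operatorname{tr}\Psi=\mathrm E\|\xi_\theta\|^2,\qquad\|\Psi\|_{op}=\|E_\theta\Gamma E_\theta^*\|_{op}.\tag{26}$$

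In both versions $\operatorname{tr}\Psi$ and $\boldsymbol\varepsilon^\top\Psi\boldsymbol\varepsilon$ are at most $T^{o(1)}$, by (19) and Lemma 2.

*Large $z$.* By A3, $|\mathbf d|\ge c|z|-T^{o(1)}$. Hence, for $|z|\ge T^{c_0}$,

$$\Lambda\le\tfrac12\boldsymbol\varepsilon^\top\Psi\boldsymbol\varepsilon+\boldsymbol\varepsilon^\top\mathbf d+|\Psi\boldsymbol\varepsilon||\mathbf d|-\frac{|\mathbf d|^2}{2+2\operatorname{tr}\Psi}\le T^{o(1)}|z|-T^{-o(1)}|z|^2\le-T^{c_0}.$$

*Small $z$.* For any positive semidefinite $\Psi$,

$$|\Delta|\le\tfrac12|\boldsymbol\varepsilon^\top\Psi\boldsymbol\varepsilon-\operatorname{tr}\Psi|+\operatorname{tr}\Psi^2+|\Psi\boldsymbol\varepsilon|^2+|\Psi\boldsymbol\varepsilon||\mathbf d|+\|\Psi\|_{op}|\mathbf d|^2.$$

For BEGRS this is $o(1)$ by (25). For the full version, $\theta$ can be replaced by $\zeta$ in (26) at a cost $T^{-c}$. Lemmas 4 and 6 then give

$$\|\Psi\|_{op}\le C\rho,\qquad\operatorname{tr}\Psi^2+|\Psi\boldsymbol\varepsilon|^2\le C\rho\nu,\qquad|\boldsymbol\varepsilon^\top\Psi\boldsymbol\varepsilon-\operatorname{tr}\Psi|\le C\sqrt{\nu\rho\ln L}.$$

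Also $|\mathbf d|^2\le C(\nu+|z|^2)$ by (24). So

$$|\Delta|\le C\sqrt{\nu\rho\ln L}+C\sqrt\rho\,(\nu+|z|^2)=o(\nu+|z|^2).$$

If $\tau>0$, then $\nu=O(\ln L)$ and $\rho=O(L^{-M}\ln L)$, and the bound is $o(1+|z|^2)$. □

### B.5. The transition

**Lemma 8.** *The following hold w.h.p.*

*(i) If $\tau<\infty$, then $|X|\le\nu(\sqrt{h\tau}+o(1))$ uniformly on $F_1$.*

*(ii) If $\tau>0$, then for each $\eta>0$ the pairs $(\zeta,\zeta')\in F_1^2$ with $|\langle G_\zeta^\perp,G^\perp_{\zeta'}\rangle|>\eta$ have measure at most $L^{-q+\eta}$.*

**Proof.** (i) Given $G$, the field $X$ is centred Gaussian with variance $U$. Cover $F_1$ by $O(L^q)$ balls of radius $1/L$ centred in $F_1$. A union bound gives $X^2\le(2q+o(1))U\ln L$ at all the centres.

On each ball, Lemma 6 bounds the canonical metric of $X$ by $Ck\sqrt\nu\,|\zeta-\zeta'|$. By Dudley's entropy bound and Gaussian concentration, the oscillation on a ball exceeds $C(k/L)\sqrt\nu(1+x)$ with probability at most $2e^{-x^2/2}$. Taking $x=C\sqrt{\ln L}$ makes all the oscillations $o(\sqrt\nu)$. Since $\nu\to\infty$, (9) and (24) give the claim.

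(ii) Let $\mathcal C=E_{\zeta'}NE_\zeta^*$. We have $N(I+\bar A)N\le\Gamma$. Applying Lemma 4(ii) to $NE_\zeta^*a$ and summing over an orthonormal basis of vectors $a$ gives

$$\int_{F_1}\|\mathcal C\|_{HS}^2\,d\zeta'\le C\rho k^{-q}\operatorname{tr}E_\zeta\Gamma E_\zeta^*\le C\rho\nu k^{-q}.$$

By (17) with $b=2$, the trace norm satisfies $\|\mathcal C\|_1\le CL^{M/2}\|\mathcal C\|_{HS}+T^{-1/4}$. Hence $\iint\|\mathcal C\|_1^2\le C\nu^2k^{-q}\le L^{-q+o(1)}$, because $\nu=O(\ln L)$.

By (22), $|\mathrm E\langle G^\perp_\zeta,G^\perp_{\zeta'}\rangle|\le\|\mathcal C\|_1+o(1)$. This is below $\eta/2$ outside a set of pairs of measure $L^{-q+o(1)}$.

For any fixed pair, apply (23) to $G^\perp_\zeta\pm G^\perp_{\zeta'}$ with $x=L^{1/4}$. By polarization, the inner product is within $O(\nu L^{-1/4})=o(1)$ of its mean, except with probability $4e^{-\sqrt L/2}$. Fubini's theorem and Markov's inequality finish the proof. □

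Define $W=\exp(X-U/2)$, which has conditional mean one given $G$.

**Lemma 9.** *Let $O\subset F_1$ be a Borel set of positive measure, on which $h$ has infimum $h_-$ and supremum $h_+$. Let $\eta>0$.*

*(i) If $h_+<\tau$, then $\int_O\phi W\to\int_O\phi$ in probability for every bounded measurable $\phi$.*

*(ii) If $h_->\tau$, then w.h.p. $\int_OW\le\exp\{-\frac\nu2[(\sqrt{h_-}-\sqrt\tau)^2-\eta]\}$.*

*(iii) If $h_+\ge\tau$, then w.h.p. $\int_OW\ge\exp\{-\frac\nu2[(\sqrt{h_+}-\sqrt\tau)^2+\eta]\}$.*

**Proof.** If $\tau=0$, parts (ii) and (iii) follow from (24) and Lemma 8(i). Assume $\tau>0$, fix a small $\eta'>0$, and condition on a field $G$ satisfying (24) and Lemma 8(ii) for $\eta'$.

Let $0<b\le1$ satisfy $b^2h_+<\tau$, and put

$$W_b=e^{bX-b^2U/2},\qquad\tilde W_b=W_b\,\mathbf 1\{|X-bU|\le\eta'\ln L\}.$$

Under the measure tilted by $W_b$, the variable $X$ is $\mathcal N(bU,U)$ with $U=O(\ln L)$. So $\mathrm E\tilde W_b\to1$ uniformly. For small $\eta'$ we also have, on $O$,

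$$\tilde W_b\le e^{b^2U/2+\eta'\ln L}\le L^{q-2\eta'}.$$

Outside the exceptional pairs of Lemma 8(ii), $\mathrm E\,\tilde W_b(\zeta)\tilde W_b(\zeta')\le e^{b^2\langle G_\zeta^\perp,G^\perp_{\zeta'}\rangle}\le e^{\eta'}$. The exceptional pairs contribute at most $L^{q-2\eta'}L^{-q+\eta'}\to0$ to the double integral.

For $\phi\ge0$, the variance of $\int_O\phi\tilde W_b$ is thus at most $(e^{\eta'}-1)(\int_O\phi)^2+o(1)$. Moreover $\mathrm E\int_O(W_b-\tilde W_b)\to0$. Since $\eta'$ is arbitrary, $\int_O\phi W_b\to\int_O\phi$ in probability, and so does $\int_O\phi\tilde W_b$. The case $b=1$ is (i).

For (iii), take $b$ just below $\sqrt{\tau/h_+}$. Then

$$W\ge\tilde W_b\exp\{-(1-b)^2U/2-\eta'\ln L\}.$$

Here $\int_O\tilde W_b$ has a positive limit, $U\le(h_++o(1))\nu$ and $\ln L=O(\nu)$. This gives (iii).

For (ii), Lemma 8(i) allows us to restrict to $X\le\nu(\sqrt{h\tau}+\eta')$. The conditional mean of $W$ on that event is

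$$\Pr\big(\mathcal N(U,U)\le\nu(\sqrt{h\tau}+\eta')\big)\le\exp\big\{-\tfrac\nu2\big[(\sqrt h-\sqrt\tau)^2-O(\eta')\big]\big\}.$$

Integrate over $O$ and apply Markov's inequality, using $\nu\to\infty$. □

Lemmas 7 and 9 now yield both propositions.

**Proof of Proposition 1.** Near $F_1$, use the coordinates $(\zeta,z)$. Then $d\theta=T^{-(p-q)/2}\jmath\,d\zeta\,dz$, where $\jmath$ is a continuous positive function of $\theta$ that equals $\det(\nabla\beta\nabla\beta^\top)^{-1/2}$ on $F$.

Let $Z^\parallel$ be the standard Gaussian vector representing $Z$ on the range of $J$. Completing the square in Lemma 7 shows that the unnormalized posterior on $|z|<T^{c_0}$ is $T^{-(p-q)/2}e^{\|Z^\parallel\|^2/2}$ times

$$W(\zeta)\,\exp\big\{-\tfrac12\|Jz+G_\zeta^\parallel-Z^\parallel\|^2+\mathcal R\big\}\,\varpi\jmath\;d\zeta\,dz.\tag{27}$$

The region $|z|\ge T^{c_0}$ has mass at most $e^{-T^{c_0}}$. This is negligible against the lower bounds below, since $\nu\le L^M$.

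*Case $\tau>h_{\min}$.* Here $G^\parallel=o(1)$ and $\mathcal R=o(1+|z|^2)$. The integral over $z$ of the exponential in (27) therefore converges to a positive constant, uniformly in $\zeta$.

Let $\omega_T(\zeta)$ be the oscillation of $\varpi\jmath$ within distance $CT^{c_0-1/2}$ of $\zeta$. It is bounded and deterministic, and by A4 it tends to zero almost everywhere. So $\mathrm E\int W\omega_T=\int\omega_T\to0$. Up to a constant factor and a signed measure of vanishing total variation, the $\zeta$-marginal of (27) is thus $W\,d\Pi_\infty$.

By Lemma 9(i), the restriction of this measure to $\{h\le\tau-\eta\}$ converges weakly to that of $\Pi_\infty$, which is nonzero for small $\eta$. If $\tau=\infty$, this set is all of $F_1$. Otherwise, Lemma 9(ii) shows that the mass of $\{h\ge\tau+\eta\}$ tends to zero. This proves (a). The remaining set has expected mass $\Pi_\infty(|h-\tau|<\eta)$, and letting $\eta\to0$ proves (b).

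*Case $\tau\le h_{\min}$.* Here $\nu\to\infty$. By (24) and Lemma 7, the integral over $z$ of the exponential in (27) is $e^{o(\nu)}$, uniformly in $\zeta$.

By A4 there is a ball centred in $F_0$ on which $\varpi\ge c$ and $h\le h_{\min}+\eta$. Apply Lemma 9(iii) to the part of $F$ in the concentric ball of half the radius. Apply Lemma 9(ii) to $\{h\ge h_{\min}+2\eta\}$. W.h.p., the mass of the second set is at most $e^{-c\nu}$ times that of the first. Since $\hat\Pi$ is supported in $\Theta_0$ and concentrates near $F$, this proves (a). □

The first case, with $G=0$ and $\Psi=0$, also shows that the exact posterior converges to $\Pi_\infty$.

**Proof of Proposition 2.** By (24) and Lemma 7, both $G^\parallel$ and $\mathcal R$ are uniformly $o(1)$. Let $\zeta$ range over a compact subset of the interior of $\Theta_0$. There, $\varpi\jmath$ varies with $z$ by a factor $1+o(1)$.

By (27), the conditional law of $z$ given $\zeta$ is then uniformly within $o(1)$, in total variation, of the Gaussian law proportional to $\exp\{-\frac12\|Jz-Z^\parallel\|^2\}$. This law does not depend on $\zeta$. By the proof of Proposition 1, the compact set can be chosen so that its posterior mass is arbitrarily close to one with probability arbitrarily close to one. The same argument with $G=0$ gives the same Gaussian approximation for the exact posterior. □

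## References

Barde, S., 2024. Bayesian estimation of large-scale simulation models with Gaussian process regression surrogates. Comput. Stat. Data Anal. 196, 107972.

Berestycki, N., 2017. An elementary approach to Gaussian multiplicative chaos. Electron. Commun. Probab. 22, paper 27.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

Coppersmith, D., Rivlin, T.J., 1992. The growth of polynomials bounded at equally spaced points. SIAM J. Math. Anal. 23, 970–983.

Derrida, B., 1981. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B 24, 2613–2626.

Frazier, D.T., Kelly, R., Drovandi, C., Warne, D.J., 2024. The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.

Hermans, J., Delaunoy, A., Rozet, F., Wehenkel, A., Begy, V., Louppe, G., 2022. A crisis in simulation-based inference? Beware, your posterior approximations can be unfaithful. Trans. Mach. Learn. Res.

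Ivanov, K.G., Totik, V., 1990. Fast decreasing polynomials. Constr. Approx. 6, 1–20.

Janz, D., Akhavan, A., Tsybakov, A.B., 2026. Maximum effective dimension and information gain. arXiv:2608.24450.

Kennedy, M.C., O'Hagan, A., 2001. Bayesian calibration of computer models. J. R. Stat. Soc. B 63, 425–464.

Moon, H.R., Schorfheide, F., 2012. Bayesian and frequentist inference in partially identified models. Econometrica 80, 755–782.

Niederreiter, H., 1992. Random Number Generation and Quasi-Monte Carlo Methods. SIAM.

Pauwels, E., Bach, F., Vert, J.-P., 2018. Relating leverage scores and density using regularized Christoffel functions. arXiv:1805.07943.

Poirier, D.J., 1998. Revising beliefs in nonidentified models. Econom. Theory 14, 483–509.

Rasmussen, C.E., Williams, C.K.I., 2006. Gaussian Processes for Machine Learning. MIT Press.

Roberts, A.G., Dietze, M., Huggins, J.H., 2026. Propagating surrogate uncertainty in Bayesian inverse problems. arXiv:2601.03532.

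Salter, J.M., Williamson, D.B., Scinocca, J., Kharin, V., 2019. Uncertainty quantification for computer models with spatial output using calibration-optimal bases. J. Am. Stat. Assoc. 114, 1800–1814.

Seeger, M.W., Kakade, S.M., Foster, D.P., 2008. Information consistency of nonparametric Gaussian process methods. IEEE Trans. Inf. Theory 54, 2376–2382.

Sonnevend, G., 1986. An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. In: System Modelling and Optimization. Springer, pp. 866–875.

Steinwart, I., Hush, D., Scovel, C., 2006. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory 52, 4635–4643.

Stuart, A.M., Teckentrup, A.L., 2018. Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. Math. Comput. 87, 721–753.

Szegő, G., 1975. Orthogonal Polynomials, 4th edition. American Mathematical Society.

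Talts, S., Betancourt, M., Simpson, D., Vehtari, A., Gelman, A., 2018. Validating Bayesian inference algorithms with simulation-based calibration. arXiv:1804.06788.

Totik, V., 2000. Asymptotics for Christoffel functions for general measures on the real line. J. Anal. Math. 81, 283–303.
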